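# Crossings in a Graph Calculus for Predicate Logic: None for Formulas, One at a Time for Refutations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many line crossings are needed in diagrams for relational first-order logic with equality. Every formula is equivalent to a diagram of polynomial size, in effect a Peirce beta graph, in which no lines of identity cross. For proofs we use the refutation calculus of Veloso and Veloso, with its expansion rule applied at the outermost level and with weakening along morphisms added. Every unsatisfiable crossing-free diagram then has a refutation in which no diagram has more than one crossing, and this restriction costs only a polynomial increase in size. One cannot be replaced by zero: a diagram denying an instance of Ramsey's theorem has no crossing-free refutation. If all predicates and negated subdiagrams must have at most three arguments, then no bound on crossings suffices, either for formulas or for refutations.

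## 1 Introduction

We study the crossings that arise when first-order formulas and their proofs are drawn on a sheet. Our setting is the graph calculus of Veloso and Veloso [20]. It represents a formula by a *slice*, a hypergraph whose arcs are labelled by predicate symbols or by complemented slices. It refutes a slice by repeated *expansion*, a case split, until each case contains some slice together with its complement. When its names are drawn as lines, a slice becomes a diagram much like one of Peirce's existential graphs [5, 16].

The appeal of such calculi lies in their use of two dimensions. Yet Peirce already found that the lines of a given graph cannot always be kept from crossing, and he introduced *bridges* and *selectives* to deal with this [16, 18]. We ask whether crossings are forced by the logic itself. Must some statements be drawn with them? Must some proofs pass through them?

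We apply expansion at the outermost level, and we add *weakening* along morphisms, so that a derivation can discard what it no longer needs. Names are drawn as branching lines, and crossings are counted in each slice separately. A slice is *plane* if it can be drawn without crossings at every level of nesting. Its *width* is the largest arity occurring in it. We prove the following.

1. Every formula of a relational language with equality is equivalent to a plane slice of polynomial size (Theorem 3.1).
2. Every unsatisfiable plane slice has a refutation with at most one crossing in each slice, of size polynomial in that of any given refutation. Crossings occur only in the proof of one fixed valid sentence about equality. If that sentence is added as a premise, none is needed (Theorem 4.1).
3. Some unsatisfiable plane slice has no refutation by plane slices, of any width or size (Theorem 5.2).
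4. The constructions for 1 and 2 raise the width at most to four. Within width three, no bound on crossings suffices, either for formulas (Theorem 5.1) or for refutations (Theorem 5.2).

The last item concerns the step taken in [20], from binary arcs [4, 19] to arcs of any arity. Even for statements about binary relations, crossings can be bounded only after that step.

Section 2 explains the ideas by examples. Section 3 introduces drawings and removes crossings from formulas. Section 4 treats refutations. Section 5 gives the lower bounds. Section 6 discusses related work and open questions.

## 2 Motivation

We start with three examples, leaving precise definitions to Section 3. We draw an atom or a negated formula as a box, and a variable as a connected line attached to the boxes in which it occurs. Free variables run to the rim of the picture.

**Example 2.1.** Place $x_1,x_2,x_3,x_4$ around the rim in this order. The obvious picture of $x_1=x_3\wedge x_2=x_4$ consists of two chords, which cross. Every crossing in every diagram looks locally like this one. So a crossing-free picture of this single formula would remove them all.

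**Example 2.2.** Consider instead the negation, $x_1\ne x_3\vee x_2\ne x_4$. Take new variables $u,v$, and write $e_1,e_2,e_3,e_4$ for $u=x_1$, $u=x_2$, $v=x_3$, $v=x_4$. The negation is equivalent to
$$\exists u\exists v\,[\,u\neq v\wedge((e_1\wedge e_3)\vee(e_2\wedge e_4))\,].$$
By distributivity, this is
$$\exists u\exists v\,[\,u\neq v\wedge(e_1\vee e_2)\wedge(e_2\vee e_3)\wedge(e_3\vee e_4)\wedge(e_4\vee e_1)\,].\tag{1}$$
Now arrange the six variables as follows.

```
     x1 .                               . x4
          .        [e4 or e1]         .
            .                       .
  [e1 or e2]  u -------[≠]------- v  [e3 or e4]
            .                       .
          .        [e2 or e3]         .
     x2 .                               . x3
```

The four dotted *guides* are not part of the diagram. Together with the middle line, they divide the picture into four regions. Each clause of (1) mentions only the corners of one region, so its box can be joined to them within that region. Inside its box, each clause is the negation of two inequalities drawn side by side. Nothing crosses. Negating the whole picture gives what Example 2.1 asked for, and we call the result a *bridge*.

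**Example 2.3.** Suppose that a proof has to lead a line $a$ across a line $b$. It must then insert a bridge, so it must know that, for all $a$ and $b$, some $a'$ and $b'$ satisfy the bridge at $(a,b,a',b')$. The witnesses are $a$ and $b$ themselves. But attaching them to the box in the order $a,b,a,b$ creates a crossing outside the box. We will see that this fact cannot be proved in the plane, and that nothing else is missing.

## 3 Plane Slices

In this section we recall the calculus (3.1), define drawings (3.2) and remove crossings from formulas (3.3). Languages have equality and no function symbols, and models are non-empty.

### 3.1 Slices and derivations

We use only the *basic* slices of [20], and we identify isomorphic ones. They are defined recursively.

- A *label* is a predicate symbol other than equality, or $\overline T$ for a slice $T$, with the arity of $T$.
- An *arc* $E/v$ consists of a label $E$ and a list $v$ of names whose length is the arity of $E$.
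- An $n$-ary *slice* $S=\langle N,\mathcal A:\hat s\rangle$ consists of a finite set $N$ of names, a finite set $\mathcal A$ of arcs over $N$, and a list $\hat s\in N^n$.

A slice is *closed* if its list is the empty list $\lambda$. We write $\langle S:v\rangle$ for $S$ with its list changed to $v$, and $S+E/v$ for $S$ with an arc added. The *glued* slice $S^vT$ is the disjoint union of $S$ and $T$, with the list $\hat t$ of $T$ identified with $v$ place by place. It keeps the list of $S$.

The slices *embedded* in $S$ are those occurring in its labels, at any depth. The *width* of $S$ is the largest arity of $S$ or of a label at any depth. The *size* $|S|$ counts names, arcs and places in lists, over all depths.

In a model, an assignment to the names *satisfies* a slice if, for each arc $E/v$, it sends $v$ into the relation of $E$. The *extension* $[\![S]\!]$ is the set of values of $\hat s$ under satisfying assignments. The relation of $\overline T$ is the complement of $[\![T]\!]$. A slice is *null* if its extension is always empty, and $\equiv$ denotes equality of extensions in all models.

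Equality is expressed by $I:=\langle\{x\},\emptyset:xx\rangle$, and we write $x\ne y$ for the arc $\overline I/xy$. Conjunction is expressed by gluing, existential quantification by shortening the list, and negation by one complemented arc. So every formula built with $\neg,\wedge,\vee,\to,\exists,\forall$ is equivalent to a slice of polynomial size.

A *morphism* $S\to S'$ is a function on names that takes arcs to arcs with the same label. It need not respect the lists. A slice $S$ is *zero* if it has an arc $\overline T/\eta(\hat t)$ for some morphism $\eta:T\to S$. For instance, a slice with an arc $x\ne x$ is zero.

A *derivation* is a finite tree of closed slices in which each inner node $S$ is treated by one of two rules.

- **Expansion.** For some slice $T$ and list $v$ of names of $S$, the children are $S^vT$ and $S+\overline T/v$.
- **Weakening.** The only child is a slice $S'$ with a morphism $S'\to S$.

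A *refutation* is a derivation whose leaves are all zero. Its size is the sum of the sizes of its slices, and its width is their largest width.

A satisfiable inner node has a satisfiable child, so only null slices have refutations. Conversely, the completeness theorem of [20, Section 4.3] gives every null closed slice a refutation by expansion alone. Since models are non-empty, we always take the slice to be refuted to have at least one name. Adding an isolated name does not change its meaning.

### 3.2 Drawings

A *drawing* of a slice lies in a disc, whose boundary is the *rim*. It has the following parts.

- Each arc is a *box*, a smaller disc with one *hook* for each argument. Hooks are numbered consecutively around the box, in either direction. Boxes are pairwise disjoint.
- The rim has one hook for each place of the list, numbered in the same way.
- Each name is a *ligature*: a finite tree, possibly a point, which has the hooks of that name among its leaves and otherwise avoids the boxes and the rim.

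Edges of ligatures meet only at common ends and at finitely many *crossings*. At a crossing exactly two edges meet, transversally. They may belong to the same ligature. For a closed slice, drawing in a disc and drawing on a sphere amount to the same thing.

We say that $S$ has *at most $t$ crossings* if $S$ and each slice embedded in it have drawings with at most $t$ crossings. For $t=0$ we call $S$ *plane*. A derivation has at most $t$ crossings, or is plane, if this holds of each of its slices.

Given a plane slice, we can insert the drawing of each embedded slice into its box and read the boundary of that box as a cut. This yields a beta graph in which no two lines of identity cross.

**Lemma 3.1.**

(a) *Deleting arcs, or forgetting the list, adds no crossings.*

(b) *Replacing an arc $E/v$ by a plane slice glued at $v$ adds no crossings.*

(c) *Let $S$ be closed, and let $E/v$ be an arc over its names that is not in $S$. Then $\langle S:v\rangle$ has a crossing-free drawing iff $S+E/v$ has one.*

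*Proof.* Part (a) is clear. For (b), put the drawing of the plane slice in the box, reflected if necessary, and erase the boundary of the box. Ligatures unite exactly as gluing prescribes. Break any cycles that arise, and delete duplicate boxes. For (c), work on the sphere and regard the outside of the rim as the box of $E/v$. ∎

### 3.3 Elimination of crossings

We next turn Example 2.2 into a slice. Let
$$D:=\langle\{y_1,y_2,y_3,y_4\},\{y_1\ne y_2,\ y_3\ne y_4\}:y_1y_2y_3y_4\rangle,$$
so that $\overline D$ expresses $y_1=y_2\vee y_3=y_4$. Let $X$ have the names $x_1,x_2,x_3,x_4,u,v$, the list $x_1x_2x_3x_4$, and the arcs
$$u\ne v,\qquad \overline D/ux_1x_2u,\qquad \overline D/ux_2x_3v,\qquad \overline D/vx_3x_4v,\qquad \overline D/vx_4x_1u .$$
Put $\beta:=\overline X$. A *bridge* is an arc labelled $\beta$. Its first and third arguments are *opposite*, and so are its second and fourth.

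**Lemma 3.2.** *The slice $X$ is plane, with a drawing that leaves the four guides unobstructed. An assignment satisfies a bridge iff it gives equal values to opposite arguments.*

*Proof.* The slices $I$ and $D$ are plane, and Example 2.2 gives the drawing of $X$. The slice $X$ expresses (1), which is equivalent to $x_1\ne x_3\vee x_2\ne x_4$. ∎

We will use three constructions on a slice $S$.

- $S^+$ is $S$ with the bridges $\beta/abab$ added for all names $a,b$, equal or not.
- $S^\approx$ is the quotient of $S$ by the least equivalence relating the opposite arguments of each bridge of $S$. The images of all arcs are kept.
- For a drawing $\Delta$ of $S$, the slice $S_\Delta$ is obtained by covering each crossing with a small box labelled $\beta$. Its names are the connected *pieces* into which these boxes cut the ligatures.

Lemma 3.2 gives $S^+\equiv S\equiv S^\approx$. A morphism $S\to T$ induces morphisms $S^+\to T^+$ and $S^\approx\to T^\approx$. By construction, $S_\Delta$ has a crossing-free drawing.

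**Lemma 3.3.** *There are list-preserving morphisms $S_\Delta\to S^+$ and $S\to(S_\Delta)^\approx$. Hence $S_\Delta\equiv S$.*

*Proof.* For the first, send each piece to the name it came from. Each new bridge goes to one of the form $\beta/abab$. For the second, note that ligatures are connected, so all pieces of a name are identified in $(S_\Delta)^\approx$. The two morphisms give $[\![S^+]\!]\subseteq[\![S_\Delta]\!]$ and $[\![(S_\Delta)^\approx]\!]\subseteq[\![S]\!]$. ∎

Define $S^\circ$ and $S^\flat$ by recursion on nesting depth. The slice $S^\circ$ is $S$ with each label $\overline T$ changed to $\overline{T^\flat}$. The slice $S^\flat$ is $(S^\circ)_\Delta$, for a fixed drawing $\Delta$ of $S^\circ$ with fewest crossings. If $S$ is plane, then $S^\flat=S$.

**Theorem 3.1.** *For each slice $S$ of width $k$, the slice $S^\flat$ is plane and equivalent to $S$. It has size $O(|S|^2)$ and width at most $\max(k,4)$. Hence every relational first-order formula with equality is equivalent to a plane slice of polynomial size.*

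*Proof.* Use induction on depth, with Lemmas 3.2 and 3.3. A slice with $\ell$ hooks can be drawn with $O(\ell)$ straight segments in its ligatures, hence with $O(\ell^2)$ crossings. Each crossing adds a constant to the size, and $X$ has width 4. ∎

## 4 Refutations with One Crossing

In this section we show how to redraw a slice by a plane derivation (4.1), and use this to simulate arbitrary refutations (4.2).

### 4.1 Redrawing

We first express the fact of Example 2.3. Put
$$J:=\langle\{a,b,a',b'\},\{\beta/aba'b'\}:ab\rangle,\qquad \Omega:=\langle\{a,b\},\{\overline J/ab\}:\lambda\rangle,\qquad \alpha:=\overline\Omega/\lambda .$$
Both slices are plane. By Lemma 3.2, $\Omega$ is null, so the arc $\alpha$ holds in every model. It has no hooks and can be added to any drawing.

For closed plane slices $A$ and $B$, write $A\Rightarrow B$ if some plane derivation has root $A+\alpha$, one leaf $B+\alpha$, and all other leaves zero. This relation is transitive.

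The first lemma creates a bridge.

**Lemma 4.1.** *Let $A$ be closed and plane. Suppose that, in a crossing-free drawing of $A$, the ligatures $a$ and $b$ (possibly equal) are joined by a curve meeting nothing else. Then $A\Rightarrow A+\beta/aba'b'$ in one step, where $a',b'$ are new names.*

*Proof.* Expand with $J$ at $ab$, putting the box on the curve. Both children are plane, by Lemma 3.1(b). The child with $\overline J/ab$ receives a morphism from $\Omega$ and contains $\alpha$, so it is zero. ∎

The second lemma extracts one of the two equalities from a bridge.

**Lemma 4.2.** *The closed slice with names $x_1,\dots,x_4$ and arcs $\beta/x_1x_2x_3x_4$ and $x_1\ne x_3$ has a plane refutation. The same holds with $x_2\ne x_4$ in place of $x_1\ne x_3$.*

*Proof.* In $X$, identify $u$ with $x_1$ and $v$ with $x_3$, joining the ligatures along two guides. Forget the list and add $\beta/x_1x_2x_3x_4$. The resulting slice $Z$ is plane, by Lemma 3.1(c). It is zero, by the quotient morphism from $X$.

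Now $Z$ is the given slice together with four arcs $\overline D/y_1y_2y_3y_4$. In each of them, either $y_1$ and $y_2$ are the same name or $y_3$ and $y_4$ are. Add these arcs one at a time, by expanding with $D$. Each glued child contains an arc $y\ne y$ and is zero. All the slices involved are plane, by Lemma 3.1(a,b).

For the second statement, identify $u$ with $x_2$ and $v$ with $x_4$ instead. ∎

Weakening can copy a bridge. This lets us extract its two equalities at different places, and so use both.

**Lemma 4.3.** *Let $A$ and $B$ be closed and plane, with a morphism $\eta:B\to A^\approx$. Then $A\Rightarrow B$, by a derivation of size polynomial in $|A|+|B|$.*

*Proof.* For each name $y$ of $B$, choose a name $y^*$ of $A$ in the class $\eta(y)$. For each arc $E/y_1\dots y_n$ of $B$, choose an arc $E/z_1\dots z_n$ of $A$ with each $z_i$ in the class $\eta(y_i)$. For each place $i$ there is then a sequence $y_i^*=w_0,\dots,w_r=z_i$, with $r<|A|$, whose consecutive terms are opposite arguments of bridges of $A$.

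We build $B'$ from $B$ by treating each place of each arc as follows. Put $w'_0:=y_i$ and take new names $w'_1,\dots,w'_r$. Link $w'_{j-1}$ to $w'_j$ by a copy of the bridge that links $w_{j-1}$ to $w_j$, with two further new names in its remaining places. Finally, put $w'_r$ in place $i$ of the arc.

The slice $B'$ is plane: in a drawing of $B$, string the $r$ new boxes along the edge that ends at the hook. Sending each $y$ to $y^*$, and each new name to the name it copies, is a morphism $B'\to A$. So we can weaken $A+\alpha$ to $B'+\alpha$.

We now remove the new bridges one at a time. Let $\beta/x_1x_2x_3x_4$ be one of them. Suppose that $x_1,x_3$ lie on the chain and $x_2,x_4$ occur nowhere else; the other case is symmetric. Expand with $I$ at $x_1x_3$. The new box fits beside the bridge, so both children are plane. The child with $x_1\ne x_3$ weakens to the slice of Lemma 4.2, which we refute. In the other child $x_1$ and $x_3$ are identified, and we weaken by deleting the bridge together with $x_2$ and $x_4$.

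After $O(|A||B|)$ such rounds we reach $B+\alpha$. All slices on the way have polynomial size. ∎

The last lemma allows $B$ to use bridges that $A$ does not yet have.

**Lemma 4.4.** *Let $A$ and $B$ be closed and plane. Suppose that, for some slice $S$, there are morphisms $B\to S^+$ and $S\to A^\approx$. Then $A\Rightarrow B$, by a derivation of size polynomial in $|A|+|B|$.*

*Proof.* Composition gives a morphism $B\to(A^\approx)^+$. By Lemma 4.3, it suffices to obtain $A\Rightarrow A'$, in polynomial size, for some $A'$ with a morphism $(A^\approx)^+\to(A')^\approx$.

Take a crossing-free drawing of $A$. Shrink each box to a point, contract each ligature to a star, and subdivide each edge once. This gives a simple plane graph of size $O(|A|)$. By Fáry's theorem [6], we may assume that its edges are straight, with unchanged cyclic orders at the vertices. We may also assume general position. Restore the boxes as tiny discs.

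For each unordered pair of distinct names, add to one of the two ligatures a straight *finger*. It starts at the centre of that ligature, points at the centre of the other, and stops just short of it. The fingers create $O(|A|^4)$ crossings. We grow them one after another, one crossing at a time.

Let $\Delta$ and $\Delta'$ be the drawings of $A$ before and after one such move. In $A_\Delta$, let $a$ be the piece containing the tip of the finger, and $b$ the piece about to be crossed. Lemma 4.1 gives
$$A_\Delta\Rightarrow A_\Delta+\beta/aba'b'.$$
Number the hooks of the new box of $A_{\Delta'}$ starting from the old tip. Send the new tip to $a$, both halves of $b$ to $b$, and all other pieces to themselves. The new bridge goes to $\beta/abab$. So we obtain a morphism $A_{\Delta'}\to(A_\Delta+\beta/aba'b')^\approx$, and Lemma 4.3 gives $A_\Delta\Rightarrow A_{\Delta'}$.

Now let $\Delta$ be the final drawing. For each ordered pair $(a,b)$ of names of $A$, use Lemma 4.1 to add a bridge whose first two arguments are a piece of $a$ and a piece of $b$. For $a\neq b$, both orders fit side by side in the gap at the end of the finger. For $a=b$, use a small loop. Call the result $A'$.

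Lemma 3.3 yields a morphism $A\to(A')^\approx$. It factors through $A^\approx$, because every bridge of $(A')^\approx$ has equal opposite arguments. The bridges added last provide images for all the arcs $\beta/abab$. So it is a morphism $(A^\approx)^+\to(A')^\approx$.

We have used Lemmas 4.1 and 4.3 polynomially often, on slices of polynomial size. ∎

Besides the labels of $A$ and $B$, these derivations use only the complements of $I,D,X,J,\Omega$.

### 4.2 Simulation

We can now follow an arbitrary refutation, redrawing at each step.

**Proposition 4.1.** *If a closed slice $S$ has a refutation of size $s$ and width $k$, then $S^\flat+\alpha$ has a plane refutation of size $s^{O(1)}$ and width at most $\max(k,4)$.*

*Proof.* We use induction on the refutation. Lemma 3.3 gives a morphism $S^\circ\to(S^\flat)^\approx$. So, by Lemma 4.4,
$$S^\flat\Rightarrow B\quad\text{for every closed plane $B$ with a morphism } B\to(S^\circ)^+.\tag{2}$$
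Note also that a morphism $T\to S$ is a morphism $T^\circ\to S^\circ$.

*Leaf.* Suppose that $S$ has the arc $\overline T/\eta(\hat t)$, where $\eta:T\to S$. Let $w$ be the list of $T^\flat$, and put $B:=\langle T^\flat:\lambda\rangle+\overline{T^\flat}/w$. This slice is zero, and it is plane by Lemma 3.1(c). The composite $T^\flat\to(T^\circ)^+\to(S^\circ)^+$ sends $w$ to $\eta(\hat t)$, so it is also a morphism from $B$. Apply (2).

*Weakening.* If the child is $S'$, we have morphisms $S'^\flat\to(S'^\circ)^+\to(S^\circ)^+$. By (2), $S^\flat\Rightarrow S'^\flat$.

*Expansion.* Let the children be $S_1=S^vT$ and $S_2=S+\overline T/v$. Write $\langle S:v\rangle^\flat$ as $\langle C:w\rangle$, with $C$ closed. Lemma 3.3 and (2) give $S^\flat\Rightarrow C$. Expand with $T^\flat$ at $w$. Apart from $\alpha$, the children are
$$C_1=C^wT^\flat\qquad\text{and}\qquad C_2=C+\overline{T^\flat}/w,$$
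which are plane by Lemma 3.1.

Lemma 3.3 gives a morphism $S^\circ\to C^\approx$ sending $v$ to the image of $w$, and a list-preserving morphism $T^\circ\to(T^\flat)^\approx$. These induce morphisms $S_i^\circ\to C_i^\approx$ for $i=1,2$. We also have $S_i^\flat\to(S_i^\circ)^+$. Hence $C_i\Rightarrow S_i^\flat$, by Lemma 4.4.

Each node costs at most one expansion and three uses of Lemma 4.4, on slices of size $O(s^2)$. The bound on width follows from Theorem 3.1 and the remark after Lemma 4.4. ∎

It remains to dispose of the premise $\alpha$.

**Proposition 4.2.** *The slice $\Omega$ has a refutation of width 4 with at most one crossing, in which all embedded slices are plane.*

*Proof.* Expand with $X$ at $abab$. To draw the child $\Omega+\beta/abab$, join opposite hooks of the bridge by two curves that cross once, and put the box of $\overline J/ab$ next to the crossing. This child is zero, by the morphism from $J$ with $a'\mapsto a$ and $b'\mapsto b$.

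To draw the other child, insert the drawing of $X$ into the box of the bridge. Its four guides join the pairs $(u,a)$, $(u,b)$, $(v,a)$, $(v,b)$. Expand with $I$ at each of these pairs, in both orders. Each expansion takes place alongside a guide and adds no crossing. In every leaf, each of the four pairs either has been identified or carries inequality arcs in both directions.

If the first and third pairs are identified, or the second and fourth, then $u$ and $v$ are one name. The arc $u\ne v$ then makes the leaf zero. Otherwise two cyclically consecutive pairs carry inequality arcs. These give a morphism from $D$ that sends its list to the arguments of the $\overline D$-arc between the two guides. Again the leaf is zero. ∎

**Theorem 4.1.** *Let $S$ be a null closed plane slice.*

(a) *$S+\alpha$ has a plane refutation.*

(b) *$S$ has a refutation with at most one crossing, whose non-plane slices all lie in one copy of the refutation of Proposition 4.2.*

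*If $S$ has any refutation of size $s$ and width $k$, then both refutations can be taken of size $s^{O(1)}$ and width at most $\max(k,4)$.*

*Proof.* By completeness, $S$ has a refutation. As $S^\flat=S$, Proposition 4.1 gives (a). For (b), expand $S$ with $\Omega$ at $\lambda$. One child is $S+\alpha$. The other is the disjoint union of $S$ and $\Omega$, which is plane and weakens to $\Omega$. ∎

**Corollary 4.1.** *Every relational sentence is equivalent to a plane slice of polynomial size that has a plane refutation iff the sentence is unsatisfiable.*

*Proof.* Add $\alpha$ to the slice given by Theorem 3.1. ∎

## 5 Unavoidable Crossings

In this section we show that neither the width four nor the single crossing can be reduced. We treat formulas first (5.1). We then prove a colouring lemma (5.2) and apply it to refutations (5.3). From here on, *graph* means simple undirected graph.

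### 5.1 Formulas

For a slice $S$, let $\Gamma(S)$ be the graph on its names in which two distinct names are adjacent if they occur together in an arc or in the list. A finite graph is *$t$-apex* if deleting at most $t$ vertices makes it planar. Minors of $t$-apex graphs are $t$-apex, and the complete graph $K_{t+5}$ is not $t$-apex.

**Lemma 5.1.** *If $S$ has width at most 3 and at most $t$ crossings, then $\Gamma(S)$ is $t$-apex.*

*Proof.* In a drawing, delete one ligature through each crossing. Each box has at most three hooks, which can be joined pairwise inside it without crossings. The same holds for the outside of the rim. Now contract the remaining ligatures to points. ∎

We use Rado's graph and Henson's $K_n$-free graph [11]. Each of them contains every finite $K_n$-free graph as an induced subgraph. Each is *homogeneous*: isomorphisms between finite induced subgraphs extend to automorphisms. Rado's graph contains $K_n$.

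**Theorem 5.1.** *Let $n=t+5$. The sentence $\exists x_1\dots\exists x_n\bigwedge_{i<j}r(x_i,x_j)$ is not equivalent to any slice of width at most 3 with at most $t$ crossings.*

*Proof.* In both graphs, interpret $r$ as adjacency and every other predicate symbol as empty. Say that two tuples have the same *type* if they satisfy the same equalities and adjacencies. Let $T$ have width at most 3 and at most $t$ crossings. We show, by induction on depth, that membership in $[\![T]\!]$ depends only on the type of a tuple, and not on which of the two graphs contains it.

Let $g$ satisfy $T$ in one of the graphs. In $\Gamma(T)$, contract every edge whose ends have equal values. Then delete every edge whose ends have non-adjacent values. By Lemma 5.1 the result is $t$-apex, hence $K_n$-free. Embed it as an induced subgraph in either of the two graphs.

This gives an assignment $g'$ under which the arguments of each arc, and the list of $T$, have the same type as under $g$. By the induction hypothesis, $g'$ satisfies $T$. By homogeneity, we can move the value of the list to any tuple of its type.

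In particular, no closed $T$ of this kind distinguishes the two graphs. The given sentence does. ∎

### 5.2 Colourings

Fix $t\ge0$, and put
$$h:=101+t,\qquad d:=18+t,\qquad q:=h+3d^2,\qquad m:=3\cdot q!\,.$$
Let $\mathcal G_t$ be the class of finite graphs having a tree-decomposition in which adjacent bags share at most three vertices and every torso is $t$-apex. Here the *torso* of a bag is the graph induced on it, with each intersection with an adjacent bag made into a clique. We use the standard facts that $\mathcal G_t$ is closed under minors and under pasting two graphs along a clique of at most three vertices.

**Lemma 5.2.** *Each $G\in\mathcal G_t$ is contained in a graph $H$ on the same vertices such that*

(i) *any two distinct non-adjacent vertices have fewer than $h$ common neighbours;*

(ii) *in some ordering of the vertices, each has at most $d$ earlier neighbours.*

*Proof.* Suppose first that $G$ is planar. By Koebe's theorem [13], its vertices can be represented by discs with disjoint interiors so that adjacent vertices get tangent discs. Let $\rho_x$ be the radius of the disc $x$, and let $\delta(x,y)$ be the distance between the discs $x$ and $y$. Join distinct $x$ and $y$ in $H$ when $\delta(x,y)\le\min(\rho_x,\rho_y)$.

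Order the vertices by decreasing radius. Each earlier neighbour of $x$ contains a disc of radius $\rho_x$ lying within $4\rho_x$ of the centre of $x$. Comparing areas, and counting $x$ itself, we find at most 15 earlier neighbours.

Next let $x,y$ be non-adjacent with $\rho_x\le\rho_y$, and let $z$ be a common neighbour. Then
$$\rho_x<\delta(x,y)\le\delta(x,z)+2\rho_z+\delta(z,y)\le4\rho_z .$$
As $\delta(x,z)\le\rho_x$, the disc $z$ contains a disc of radius $\rho_x/4$ lying within $5\rho_x/2$ of the centre of $x$. Comparing areas, we find at most 100 such $z$.

If $G$ is $t$-apex, put the deleted vertices first and join them to all other vertices. The two bounds become $15+t$ and $100+t$.

In general, apply this to every torso. Paste the results together one bag at a time, moving away from a root. Each pasting is along a clique of at most three vertices. Two non-adjacent vertices on the same side are not both in that clique, so they gain no common neighbour. Two vertices separated by the clique have at most three common neighbours. Thus (i) is preserved. Listing the new vertices after the old ones gives (ii), with the bound $15+t+3$. ∎

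A *frame* is a finite graph with one of $m$ *sorts* on each vertex and one of $q$ *colours* on each edge, subject to three conditions.

- (F1) Adjacent vertices have different sorts.
- (F2) No triangle is monochromatic.
- (F3) Non-adjacent vertices of different sorts have fewer than $h$ common neighbours.

Let $\mathfrak M$ be the disjoint union of one copy of each frame. It also satisfies (F1)–(F3). Many pairs in $\mathfrak M$ have no colour. The next lemma supplies the missing colours along any graph in $\mathcal G_t$, by moving to another part of $\mathfrak M$.

**Lemma 5.3.** *Let $G\in\mathcal G_t$, and let $g$ be any function from its vertices to $\mathfrak M$. There is another such function $g'$, giving each vertex the same sort as $g$, with the following property. For each edge $xy$ of $G$ whose ends get different sorts, $g'(x)g'(y)$ is an edge of $\mathfrak M$. If $g(x)g(y)$ is also an edge, the two have the same colour.*

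*Proof.* Give each vertex the sort of its value. Take $H$ from Lemma 5.2 and delete the edges whose ends have the same sort. Then $H$ satisfies (F1), (F3) and (ii).

Call an edge $xy$ of $H$ *old* if $g(x)g(y)$ is an edge, and give it the colour of that edge. No triangle of old edges is monochromatic. We show, by induction on $|F|$, that this colouring extends to any set $F$ of the other edges without creating a monochromatic triangle.

Let $F\neq\emptyset$. A triangle with at least two edges in $F$ has all its vertices among the at most $2|F|$ ends of edges in $F$. Counting triangles by their last vertex, we find at most $2|F|\binom d2<d^2|F|$ of them. So some edge $xy\in F$ lies in fewer than $3d^2$ of these triangles. Colour $F\setminus\{xy\}$ by the induction hypothesis.

Those triangles exclude fewer than $3d^2$ colours for $xy$. Any other triangle $xyz$ that excludes a colour has $xz$ and $yz$ old. Then $g(z)$ is a common neighbour of $g(x)$ and $g(y)$, and it determines the excluded colour. But $g(x)$ and $g(y)$ are non-adjacent and of different sorts. By (F3), fewer than $h$ colours are excluded in this way. So one of the $q$ colours is available for $xy$.

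When all edges are coloured, $H$ is a frame. Let $g'$ be its embedding in $\mathfrak M$. ∎

### 5.3 Refutations

Take unary symbols $p_1,\dots,p_m$ and binary symbols $r_1,\dots,r_q$. For $j\le q$ and $i<i'\le m$, put
$$\begin{aligned}
R_j&:=\langle\{x,y\},\{r_j/xy\}:xy\rangle,\\
Y_j&:=\langle\{x,y,z\},\{r_j/xy,\ r_j/yz,\ r_j/xz\}:\lambda\rangle,\\
U_{ii'}&:=\langle\{x,y\},\{p_i/x,\ p_{i'}/y,\ \overline{R_1}/xy,\dots,\overline{R_q}/xy\}:\lambda\rangle .
\end{aligned}$$
The *Ramsey slice* $\mathsf{Ram}_t$ is closed. It has names $z_1,\dots,z_m$, and its arcs are all the $p_i/z_i$, $\overline{Y_j}/\lambda$ and $\overline{U_{ii'}}/\lambda$. It says that each sort is inhabited, that each pair of sorts $i<i'$ is fully coloured, and that no triangle is monochromatic. It is plane and has width 2.

It also has a refutation of width 2. Expand with every $R_j$ at every $z_iz_{i'}$ with $i<i'$. If some pair carries all $q$ complemented arcs in a leaf, then $U_{ii'}$ maps to that leaf. Otherwise some $Y_j$ does, since every $q$-colouring of the edges of $K_{3\cdot q!}$ has a monochromatic triangle [9].

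We will exclude two kinds of refutation at once. A *network* is a slice whose labels are all among the $p_i$ and $r_j$.

- **Case P.** Here $t=0$. The *allowed* slices are the plane ones. The *admissible* networks are the plane ones, of any arity.
- **Case T.** Here $t$ is arbitrary. The *allowed* slices are those of width at most 3 with at most $t$ crossings. A network $Q$ is *admissible* if its arity is at most 3 and $\Gamma(Q)\in\mathcal G_t$.

**Lemma 5.4.** *Let $S$ be a closed slice whose uncomplemented labels are among the $p_i$ and $r_j$. Suppose that $S+E/v$ is allowed, for some arc $E/v$ over the names of $S$ that is not in $S$. In $\langle S:v\rangle$, replace each complemented arc by an admissible network glued at its arguments. Then the result is an admissible network.*

*Proof.* In Case P, use Lemma 3.1(c) and then (b).

In Case T, the graph $\Gamma(\langle S:v\rangle)=\Gamma(S+E/v)$ lies in $\mathcal G_t$, by Lemma 5.1. Glue the networks one at a time, and delete the complemented arcs only at the end. The arguments of an arc form a clique, and so does the list of a network. Each gluing contracts some edges within these two cliques and then pastes along a clique of at most three vertices. So we remain in $\mathcal G_t$. ∎

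We regard $\mathfrak M$ as a model. The symbol $p_i$ denotes sort $i$, the symbol $r_j$ denotes the symmetric relation of colour $j$, and all other symbols denote empty relations. Ordinary extensions $[\![\cdot]\!]$ are now taken in $\mathfrak M$.

We also define *weak* relations $\|\cdot\|$, in which a complement holds only where an admissible network certifies it. The definition is by recursion on depth.

- A predicate symbol keeps its relation in $\mathfrak M$.
- An assignment *weakly satisfies* $T$ if it sends $v$ into $\|E\|$ for each arc $E/v$ of $T$. The set $\|T\|$ consists of the values of $\hat t$ under these assignments.
- $\|\overline T\|$ is the union of the sets $[\![Q]\!]$ over all admissible networks $Q$, of the arity of $T$, with $[\![Q]\!]\cap\|T\|=\emptyset$.

A *certificate* for a tuple in $\|\overline T\|$ is such a network $Q$ whose extension contains the tuple. A closed slice is *alive* if some assignment weakly satisfies it.

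**Lemma 5.5.** *An alive slice has no refutation consisting of allowed slices.*

*Proof.* Weak satisfaction is preserved by composing with a morphism. So weakening takes an alive slice to an alive slice. Also, no zero slice is alive, since $\|T\|$ and $\|\overline T\|$ are disjoint. It remains to show that, when an alive slice $S$ is expanded with $T$ at $v$ and $S+\overline T/v$ is allowed, one of the children is alive.

If $\overline T/v$ is already in $S$, one child is $S$ itself. Otherwise let $g$ weakly satisfy $S$. In $\langle S:v\rangle$, replace each complemented arc by a certificate for the value of its arguments. By Lemma 5.4, we obtain an admissible network $Q$. By construction, $g(v)\in[\![Q]\!]$, and every assignment satisfying $Q$ induces one that weakly satisfies $S$.

If $[\![Q]\!]$ meets $\|T\|$, then $S$ and $T$ have weakly satisfying assignments that give $v$ and $\hat t$ the same value. So $S^vT$ is alive. If not, then $[\![Q]\!]\subseteq\|\overline T\|$, and $g$ weakly satisfies $S+\overline T/v$. ∎

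**Lemma 5.6.** *The slice $\mathsf{Ram}_t$ is alive.*

*Proof.* Send each $z_i$ to a vertex of sort $i$. The network with no names and no arcs is admissible, and its extension is $\{\lambda\}$. So it suffices to show that all the sets $\|Y_j\|$ and $\|U_{ii'}\|$ are empty. For $Y_j$, this is (F2).

Suppose that some assignment weakly satisfies $U_{ii'}$. For each $j$, choose a certificate $Q_j$ for the arc $\overline{R_j}/xy$. Thus $[\![Q_j]\!]$ contains no edge of colour $j$. Replace these arcs of $\langle U_{ii'}:xy\rangle$ by their certificates, and call the result $Q$. The slice $U_{ii'}+r_1/xy$ is allowed, so $Q$ is admissible by Lemma 5.4. Hence $\Gamma(Q)\in\mathcal G_t$, where in Case P we use Lemma 5.1.

Some assignment $g$ satisfies $Q$. It gives $x$ and $y$ different sorts, so $xy$ is an edge of $\Gamma(Q)$. Apply Lemma 5.3 to $\Gamma(Q)$ and $g$. The resulting $g'$ still satisfies $Q$, and $g'(x)g'(y)$ is an edge of some colour $j$. This edge lies in $[\![Q_j]\!]$, a contradiction. ∎

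Lemmas 5.5 and 5.6, taken in Cases P and T, prove the following.

**Theorem 5.2.** *For every $t$, the slice $\mathsf{Ram}_t$ is plane, null and of width 2. Moreover:*

(a) *$\mathsf{Ram}_0$ has no plane refutation;*

(b) *$\mathsf{Ram}_t$ has no refutation of width at most 3 with at most $t$ crossings.*

By Theorem 4.1, each $\mathsf{Ram}_t$ does have a refutation of width 4 with at most one crossing.

**Corollary 5.1.** *The slice $\Omega$ has no plane refutation.*

*Proof.* Otherwise the proof of Theorem 4.1(b) would give a plane refutation of $\mathsf{Ram}_0$. ∎

## 6 Conclusion

We close with a summary, a comparison with earlier work and some questions.

The table gives the least bound on crossings that always suffices, for the drawings and rules of Section 3.

| | width at most 3 | width unrestricted |
|---|---|---|
| expressing a formula | no bound | 0 |
| refuting a null plane slice | no bound | 1 |

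Veloso and Veloso ask for a calculus between their own and Dau's version of Peirce's [5, 20]. Plane derivations with the premise $\alpha$ offer one. Their diagrams need neither names nor crossings, and their rules are expansion and weakening. The latter rule is the homomorphism criterion of Chandra and Merlin [3], which also underlies the graphical proofs of Curtis and Lowe [4].

Crossover gadgets are familiar for fixed finite domains, such as three colours [8] or two truth values [14]. The bridge serves the same purpose in all domains at once, using only equality and nested negation. We know of no earlier such gadget. In the string-diagram calculus of Bonchi, Di Giorgio, Haydon and Sobociński [2], the crossing of wires is a primitive. Rensink's nested graph predicates [17] place no restriction on drawings. In a different direction, Mančinska and Roberson [15] show that counting homomorphisms from planar graphs determines a graph only up to quantum isomorphism.

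Drawing names as trees follows Peirce. For graphs, the analogous measure is the minor crossing number [1]. If names are drawn as points instead, the plane slices are the same. The bound in Theorem 4.1(b) then becomes some absolute constant, since only finitely many fixed non-plane slices occur.

The lower bound for refutations adapts several known ideas. Ramsey's theorem is the classical source of non-representable relation algebras that are locally consistent, in the tradition of Monk [12]. The weak complement is modelled on negation in forcing. Lemma 5.3 is akin to a strategy for Painter in the on-line Ramsey games of Grytczuk, Hałuszczak and Kierstead [10], here against an opponent who may also erase and duplicate. Condition (i) of Lemma 5.2 is the closure condition of Fox, Roughgarden, Seshadhri, Wei and Wein [7].

Our results on proofs do not cover Peirce's own transformation rules, which act inside cuts. We do not know the least number of crossings that those rules need. Weakening along an arbitrary morphism is also not a local operation on drawings, and it would be useful to know whether finitely many local moves can replace it in Theorem 4.1. Finally, $\mathsf{Ram}_0$ uses 1073 colours, and we do not know the least number of colours for which a crossing is required.
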